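# Many Irrelevant Gaussian Regressors Can Make the Split-Sample Adaptive LASSO as Efficient as Infeasible GLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive LASSO (adaLASSO) in sparse time-series regressions when the penalty is too small to remove the irrelevant variables. The number of relevant variables is fixed and the weights come from an earlier sample. There are at least $T^{1+\varepsilon}$ irrelevant series, conditionally independent and Gaussian, with finitely many covariance types. The errors need not be Gaussian. They are either conditionally heteroskedastic martingale differences, or serially correlated and independent of the regressors. We prove that the estimator of the relevant coefficients is $\sqrt T$-equivalent to a generalized least squares (GLS) estimator in the true model, with an explicit working covariance. Suppose that the error variance or spectrum $f$ is bounded, that the irrelevant series cover all volatility states or frequencies in narrow ranges, and that the penalty constant is below an explicit level. Then the working variance or spectrum approaches a multiple of $f^{(1+\tau)/2}$, where $\tau$ is the exponent of the adaptive weights. Thus $\tau=1$ approaches infeasible GLS, rather than the least squares oracle, without any model for the errors. With finitely many volatility regimes and regime-specific irrelevant series, the equivalence is exact.

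## 1. Introduction

We ask how precisely the adaLASSO can estimate a sparse time-series regression whose errors are conditionally heteroskedastic or serially correlated.

The usual answer is the oracle property of Fan and Li (2001). Zou (2006) proved it for the adaLASSO, and Huang et al. (2008) allowed more candidates than observations. Medeiros and Mendes (2012, 2016) extended it to time series with non-Gaussian, conditionally heteroskedastic errors. In these results the irrelevant variables are removed, and the remaining estimates behave like ordinary least squares (OLS) in the true model.

With such errors, however, OLS is generally inefficient. The natural target is infeasible GLS, which knows both the relevant variables and the error covariance. The oracle theory also leaves the exponent $\tau$ of the weights undetermined, since all admissible values give the same limit.

We show that the adaLASSO can reach the GLS target with an unweighted squared loss. It does so by keeping irrelevant variables. We assume that the number of relevant variables is fixed and that the weights are computed on an earlier sample, which may be much shorter than the main one. The irrelevant series are numerous, conditionally independent and Gaussian, and have finitely many covariance types. The user knows neither the types nor which variables are relevant.

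Theorem 1 shows that the adaLASSO is then $\sqrt T$-equivalent to a GLS estimator whose working covariance solves an explicit convex problem. Theorem 2 treats irrelevant series that cover the volatility states, or the frequencies, in narrow ranges. For a bounded error variance or spectrum $f$ and a small enough penalty constant, the solution approaches a multiple of $f^{(1+\tau)/2}$. This singles out $\tau=1$. Corollary 1 gives exact efficiency under finitely many volatility regimes and also covers GARCH errors. Theorem 3 shows that, with serially correlated errors, the estimator of Theorem 2 with $\tau=1$ also approaches Kolmogorov's bound on the forecast error variance.

The mechanism can be described informally. Let the errors have standard deviation $\sigma_c$ in regime $c$, and let each irrelevant series be active in one regime. With many such series, the $\ell_1$ cost of fitting a vector in regime $c$ is nearly proportional to its Euclidean norm. The loss for the relevant coefficients becomes a sum of unsquared norms, which weights regime $c$ by $1/\sigma_c$. The initial estimates of the irrelevant coefficients are noise of size $\sigma_c$, so the adaptive weights contribute a further factor $\sigma_c^{-\tau}$. At $\tau=1$ the product is the GLS weight.

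Efficiency is ordinarily obtained by estimating the error covariance. Hannan (1963), Carroll (1982) and Robinson (1987) do so nonparametrically. Wang et al. (2007), Wagener and Dette (2013) and Ziel (2016) add an error model or observation weights to the adaLASSO. Our estimator has no such step.

It is also known that irrelevant variables can help. They act as a ridge penalty in minimum-norm least squares (Kobak et al. 2020, Liao et al. 2023). Phillips (2014) obtains efficient cointegrating regressions from irrelevant instruments, and Atanasov et al. (2024) derive the risk of ridge regression with correlated samples. The closest technical work is Wang et al. (2022), who prove that minimum $\ell_1$-norm interpolation is consistent for independent Gaussian designs. Our Lemma 2 follows their use of Gaussian comparison. Such arguments locate the fitted vector up to $o(\sqrt T)$ in norm, whereas distribution theory requires an error of $o(1)$ in prescribed directions. Proposition 2 closes this gap.

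Section 2 gives the setting and two propositions. Section 3 states the main results, Section 4 works out examples, and Section 5 concludes. All proofs are in the appendix.

## 2. Definition, Notation and Assumptions

The model is
$$y_t=\theta_0'x_t+u_t,\qquad x_t=(s_t',z_t')', \tag{1}$$
where $s_t$ holds $q$ relevant variables and $z_t$ holds $m=m_T$ irrelevant ones. Write $\theta=(\theta(1)',\beta')'$ and $\theta_0=(\theta_0(1)',0')'$. The vector $\theta_0(1)$ is fixed and has no zero entry. Stack dates $1,\dots,T$ into $Y$, $U$ and $X=[S,Z]$. The norm $\|\cdot\|$ is the Euclidean or operator norm.

Given initial estimates $\tilde\theta_j$ and a fixed $\tau>0$, the adaLASSO estimator $\hat\theta$ minimizes
$$Q(\theta)=\tfrac12\|Y-X\theta\|^2+\sum_j\lambda_j|\theta_j|,\qquad \lambda_j=\lambda|\tilde\theta_j|^{-\tau}. \tag{2}$$
Variables with $\tilde\theta_j=0$ are dropped, and ties are broken by minimum norm. The residual is $\hat r=Y-X\hat\theta$.

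**Assumption (DGP).** The process $\{(s_t,u_t,\eta_t)\}$, where $\eta_t$ is a possibly unobserved state, is strictly stationary and ergodic, and its law does not depend on $T$. Both $s_t$ and $u_t$ are square integrable, and $E s_ts_t'$ is positive definite. Given this process, the irrelevant series are independent zero-mean Gaussian processes. They fall into a fixed number of types $I_1,\dots,I_C$, with $\liminf|I_c|/m>0$. One of the following holds.

* **(H)** For some filtration, $(s_t,\eta_t)$ is $\mathcal F_{t-1}$-measurable and $u_t$ is a martingale difference. Moreover $E[u_t^2|\mathcal F_{t-1}]=f(\eta_t)$ and $E f(\eta_t)\|s_t\|^2<\infty$. A series of type $c$ is conditionally independent over time with variance $g_c(\eta_t)$, where $g_c\ge0$ is bounded.
* **(S)** The processes $\{s_t\}$, $\{u_t\}$ and $\{z_t\}$ are independent with mean zero. The errors have a continuous spectral density $f$, and $s_t$ has a bounded spectral density matrix $F$. A series of type $c$ is a finite moving average with spectral density $g_c>0$.

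In both cases $\inf f>0$, and each irrelevant series has unit variance.

Case (H) allows lags of $y_t$ among the relevant variables, and it allows GARCH errors with $\eta_t$ equal to the conditional variance. Neither case requires mixing. We call $\{g_1,\dots,g_C\}$ the *pool*.

One notation covers both cases.

* Under (H), let $\langle\phi\rangle=E\phi(\eta_t)$, $F(\eta)=E[s_ts_t'|\eta_t=\eta]$ and $\Gamma(\phi)=\mathrm{diag}\{\phi(\eta_1),\dots,\phi(\eta_T)\}$.
* Under (S), let $\langle\phi\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}\phi$, and let $\Gamma(\phi)$ have entries $\langle\phi e^{i(t-t')\omega}\rangle$. Spectral densities are scaled so that $EUU'=\Gamma(f)$.

Thus $\langle g_c\rangle=1$, and the columns of the block $Z_c$ of type $c$ have conditional covariance $\Gamma_c=\Gamma(g_c)$.

The GLS estimator in the true model with working function $\phi$, and its asymptotic variance, are
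$$\hat\theta_{gls}(\phi)=\{S'\Gamma(\phi)^{-1}S\}^{-1}S'\Gamma(\phi)^{-1}Y,\qquad V(\phi)=\langle F/\phi\rangle^{-1}\langle Ff/\phi^2\rangle\langle F/\phi\rangle^{-1}.$$
The OLS oracle has $\phi=1$, and infeasible GLS has $\phi=f$. With $J_\phi=\langle F/\phi\rangle^{-1}/\phi-\langle F/f\rangle^{-1}/f$, expansion gives
$$V(\phi)-V(f)=\langle f\,J_\phi FJ_\phi'\rangle\succeq0. \tag{3}$$
If $F$ is positive definite almost everywhere, equality holds only when $\phi$ is proportional to $f$.

The next assumption describes the weights. Let $M$ be at least the largest moving-average order under (S), and let $M=0$ under (H). The *pilot sample* consists of the $T_0$ dates ending at $t=-M$. Given an estimator $\check\theta$ computed from it, set
$$\tilde\theta_j=\check\theta_j+\frac{\sum_t x_{jt}(y_t-\check\theta'x_t)}{\sum_t x_{jt}^2}, \tag{4}$$
with sums over the pilot sample.

**Assumption (REG).** Let $\ell=\log(m/T)$ and $\chi_\tau=\tau^\tau/(1+\tau)^{1+\tau}$.

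* **R1.** $m\ge T^{1+\varepsilon_0}$ for some $\varepsilon_0>0$, and $(\log m)^{1+1/\tau}=o(T_0)$.
* **R2.** $\|\check\theta-\theta_0\|_1\to0$ in probability.
* **R3.** $\lambda=\kappa\sqrt{\chi_\tau T}\,T_0^{-\tau/2}(2\ell)^{(1+\tau)/2}$ for a constant $\kappa>0$.

R1 permits $T_0=o(T)$, so the split need not cost any asymptotic precision. R2 holds for the LASSO with any penalty $\lambda_0$ such that $\sqrt{T_0\log m}\ll\lambda_0\ll T_0$. Indeed, on the pilot sample $\|X'U\|_\infty=O_p(\sqrt{T_0\log m})$, and $X'X/T_0$ converges uniformly over its entries to $\mathrm{diag}(Es_ts_t',I)$. Since $q$ is fixed, the restricted eigenvalue argument of Bickel et al. (2009) gives an $\ell_1$ error of $O_p(\lambda_0/T_0)$.

The penalties within a type matter only through one number. Let $\kappa_{cT}$ be the solution $k>0$ of
$$\sum_{j\in I_c}\exp\{-\lambda_j^2/(2k^2T)\}=T. \tag{5}$$

**Proposition 1.** Under DGP and REG, $\kappa_{cT}$ exists with probability tending to one, and in probability
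$$\kappa_{cT}^2\to\kappa_c^2:=\kappa^2\langle g_cf\rangle^{-\tau},\qquad \min_{j>q}\frac{\lambda_j}{\sqrt T}\to\infty,\qquad \max_{j\le q}\frac{\lambda_j}{\sqrt T}\to0.$$

Let $\mathcal H$ be the $\sigma$-field generated by $\{(s_t,u_t,\eta_t)\}$ and the pilot sample. The next proposition is the main tool. In any prescribed direction, the fit contributed by type $c$ is close to a multiple of $\Gamma_c\hat r$.

**Proposition 2.** Under DGP and REG, there are random numbers $\hat\nu_c$, events $\mathcal E_T$ with $P(\mathcal E_T)\to1$, and constants $\epsilon_T\to0$ with the following property. With $\Delta_c=Z_c\hat\beta_c-\hat\nu_c\Gamma_c\hat r$,
$$E\big[\,|v'\Delta_c|\,1_{\mathcal E_T}\,\big|\,\mathcal H\big]\le\epsilon_T\|v\|$$
for every $c$ and every $\mathcal H$-measurable $v\in\mathbb R^T$.

## 3. Main Results

For $\nu\in\mathbb R^C$ write $p_\nu=1+\sum_c\nu_cg_c$. Let $\nu$ minimize
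$$\mathcal J(\nu)=\langle f/p_\nu\rangle+\sum_c\kappa_c^2\nu_c\qquad\text{over }[0,\infty)^C, \tag{6}$$
and put $p=p_\nu$. A minimizer exists by coercivity. The function $p$ is unique almost everywhere because $x\mapsto1/x$ is strictly convex. Problem (6) has the form of multiple kernel learning (Bach 2008), with kernels supplied by the irrelevant variables.

**Theorem 1 (GLS representation).** Under DGP and REG, $\|\hat\beta\|\to0$ in probability and
$$\sqrt T\,[\hat\theta(1)-\theta_0(1)]=\sqrt T\,[\hat\theta_{gls}(p)-\theta_0(1)]+o_p(1).$$
Moreover $T^{-1}\|Z\hat\beta\|^2\to\langle(1-1/p)^2f\rangle$ in probability. Under (H), the limit law of $\sqrt T[\hat\theta(1)-\theta_0(1)]$ is $N(0,V(p))$.

When $p\not\equiv1$, the irrelevant coefficients vanish in norm but absorb a fixed share of the errors. The relevant variables can still be selected consistently, by discarding all estimates below a fixed threshold smaller than $\min_{j\le q}|\theta_{0j}|$. Refitting by OLS would then lose the GLS weighting.

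Call a pool *balanced* if some convex combination of the $g_c$ equals one. Define its *resolution* as
$$\varrho=\max_c\big\langle g_c\,|f-\langle g_cf\rangle|\big\rangle .$$
The resolution is small when each type is concentrated where $f$ is nearly constant.

**Theorem 2 (GLS oracle property).** Let $f$ be bounded and $\kappa\le\inf f^{(1+\tau)/2}$. For each $\varepsilon>0$ there is $\varrho_0>0$ such that, under DGP and REG, every balanced pool with $\varrho\le\varrho_0$ satisfies
$$\limsup_{T\to\infty}P\Big(\sqrt T\,\big\|\hat\theta(1)-\hat\theta_{gls}\big(f^{(1+\tau)/2}\big)\big\|>\varepsilon\Big)\le\varepsilon .$$
For $\tau=1$ the comparison estimator is infeasible GLS. If $f$ is not almost everywhere constant and $F$ is positive definite almost everywhere, then the OLS oracle and the comparison estimators with $\tau\ne1$ are all inefficient.

When the types occupy disjoint regimes, (6) has a closed-form solution and $f$ may be unbounded.

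**Corollary 1.** Assume DGP with (H), REG, $\tau=1$ and $\kappa\le\inf f$. Let $B_1,\dots,B_C$ partition the state space into sets of positive probability, and let $g_c=1_{B_c}/P(\eta_t\in B_c)$. Let $\bar f=E[u_t^2|\eta_t\in B_c]$ on $B_c$. Then
$$\sqrt T\,[\hat\theta(1)-\theta_0(1)]\to_d N(0,V(\bar f)).$$
If $f$ is constant on each $B_c$, this variance is the GLS bound $\{E[s_ts_t'/f(\eta_t)]\}^{-1}$. In general it tends to that bound along nested partitions that generate the $\sigma$-field of $\eta_t$.

The exponent $\tau=1$ is also optimal for linear forecasting. Under (S), the oracle forecast has limiting error variance $\langle f\rangle$. The best linear forecast based on $\theta_0$, $f$ and all past errors has error variance $\exp\langle\log f\rangle$, by Kolmogorov's formula.

**Theorem 3.** Assume DGP with (S), REG, $\tau=1$, $\kappa\le\inf f$, and a balanced pool. Then $y_{T+1}-\hat\theta'x_{T+1}=e_{T+1}+o_p(1)$, where $\{e_t\}$ is stationary with mean zero and
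$$\exp\langle\log f\rangle\le Ee_t^2\le\exp\langle\log f\rangle+K\sqrt\varrho .$$
The constant $K$ depends only on $f$ and $\kappa$.

### 3.1. Selection of $\lambda$ and $\tau$

For $\tau=1$, R3 reads $\lambda=\kappa\sqrt{T/T_0}\,\log(m/T)$. The limits in Theorem 2 and Corollary 1 are the same for all $\kappa\in(0,\inf f]$, so fine tuning is not needed. This exponent also makes the penalty invariant to rescaling a regressor, so the types need not be standardized.

The first-order conditions of (6) show that $p\equiv1$ exactly when $\kappa^2\ge\max_c\langle g_cf\rangle^{1+\tau}$. In that range Theorem 1 returns the usual equivalence with OLS. The OLS and GLS limits are therefore separated only by the constant in $\lambda$. A tuning rule that sets all irrelevant coefficients to zero cannot deliver the gain.

## 4. Examples

The figures below are limits computed from the formulas above.

### 4.1. Volatility regimes

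Take many independent Gaussian white noises, independent of $\{(s_t,u_t,\eta_t)\}$, and interact each with the regime indicators, as in the candidate set of a threshold regression. Interactions with different regimes use disjoint dates, so they are conditionally independent and Corollary 1 applies.

Suppose that $f=1$ with probability $0.8$ and $f=9$ otherwise, and that $F\equiv I$. The asymptotic variance is $2.60\,I$ for the OLS oracle and $1.22\,I$ for the adaLASSO.

### 4.2. Common volatility

Under (H) with bounded $f$, let all irrelevant series share the volatility of the errors, so that $C=1$ and $g_1=f/\langle f\rangle$. The first-order condition $\langle g_1f/p^2\rangle\le\kappa_1^2$ forces $\nu_1\to\infty$ as $\kappa\downarrow0$. Hence $p/\nu_1\to g_1$ uniformly, and $V(p)\to V(f)$ for every $\tau$.

### 4.3. Serial correlation

Let $\mathcal K_M$ be the Fejér kernel of degree $M-1$, and let $\omega_c=2\pi c/M$ for $c=1,\dots,M$. Put
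$$g_c(\omega)=M^{-1}+\tfrac12(1-M^{-1})\{\mathcal K_M(\omega-\omega_c)+\mathcal K_M(\omega+\omega_c)\}.$$
These functions average to one. As $M\to\infty$, their resolution tends to zero for every continuous spectral density. One sequence of pools therefore serves all $f$ allowed by (S).

Take AR(1) errors with coefficient $0.8$ and unit innovation variance, and $F\equiv I$. The OLS oracle has asymptotic variance $2.78\,I$ and forecast error variance $2.78$. For $\tau=1$ and $\kappa\le\inf f$, the adaLASSO values tend to $0.61\,I$ and $1$.

## 5. Conclusion

The least squares oracle is not an upper limit on the precision of the adaLASSO. With many independent Gaussian irrelevant series and weights from an earlier sample, the estimator performs GLS implicitly. For a fine balanced pool and a small enough penalty constant, the exponent $\tau=1$ makes the implicit weights efficient.

Our assumptions on the irrelevant variables are much stronger than those of Medeiros and Mendes (2012). For an arbitrary pool, Theorem 1 gives the limit but does not guarantee a gain. We obtain no rate for the remainder. The logarithmic rates of Wang et al. (2022) suggest that it decays slowly, so we make no finite-sample comparison with feasible GLS. Weights estimated on the same sample, correlated or non-Gaussian irrelevant variables, and growing $q$ are not covered.

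## Appendix A. Proofs

Throughout, $K$ denotes a constant that may change from line to line, $T$ is large, and $\Sigma=\Gamma(p)$.

**Ergodic limits.** Consider functions $\phi$ that are bounded under (H), or continuous and even under (S). For a stationary square-integrable process $v_t$, let $(\phi v)_t$ be $\phi(\eta_t)v_t$ under (H), and the output of the filter with transfer function $\phi$ under (S).

The vector $\Gamma(\phi)(v_t)_{t\le T}$ differs from $((\phi v)_t)_{t\le T}$ by a vector with mean squared norm $o(T)$. Under (H) there is no difference. Under (S) the claim holds for trigonometric polynomials, where only boundedly many coordinates differ. It extends by uniform approximation, since $\|\Gamma(\phi)\|\le\sup|\phi|$. If $\inf\phi>0$, applying the claim to $\phi^{-1}v$ gives the same statement for $\Gamma(\phi)^{-1}$ and $1/\phi$.

Let $W$ be a linear combination of finite products of such matrices and inverses, and let $\phi$ be the same expression in the functions. The ergodic theorem gives
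$$T^{-1}U'WU\to_p\langle\phi f\rangle,\qquad T^{-1}S'WS\to_p\langle\phi F\rangle. \tag{A.1}$$
By the martingale property and by independence, respectively,
$$E\|S'WU\|^2=T\langle\phi^2f\,\mathrm{tr}F\rangle\ \text{ under (H)},\qquad E\|S'WU\|^2\le\sup f\cdot E\|W'S\|_F^2\ \text{ under (S)}. \tag{A.2}$$
Here $\|\cdot\|_F$ is the Frobenius norm, and $T^{-1}E\|W'S\|_F^2\to\langle\phi^2\mathrm{tr}F\rangle$.

**Proof of Proposition 1.** In this proof all data refer to the pilot sample. Condition on $\{(s_t,u_t,\eta_t)\}$. An irrelevant column $X_j$ is then Gaussian with bounded covariance, and independent of the other columns. Gaussian tail bounds and $\log m=o(T_0)$ give
$$\max_{j>q}\big|\,\|X_j\|^2/T_0-1\big|=o_p(1),\qquad \max_{j>q,\ k\ne j}|X_j'X_k|=O_p(\sqrt{T_0\log m}).$$
By (4),
$$\tilde\theta_j-\theta_{0j}=\|X_j\|^{-2}X_j'\Big\{U-\sum_{k\ne j}X_k(\check\theta_k-\theta_{0k})\Big\}.$$
For $j\le q$ this is $o_p(1)$ by R2. Since $\lambda=o(\sqrt T)$ by R1 and R3, the third claim follows.

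For $j\in I_c$, put $v_j=X_j'U/(2\ell\,U'\Gamma_cU)^{1/2}$. These variables are independent $N(0,1/(2\ell))$. By R1, $\ell\asymp\log m$, so $\max_j|v_j|\le K$ with probability tending to one. R2 and (A.1) give, uniformly in $j\in I_c$,
$$\sqrt{T_0}\,\tilde\theta_j=\{2\ell\langle g_cf\rangle\}^{1/2}\{v_j+o_p(1)\},\qquad \frac{\lambda_j^2}{2T}=\frac{\ell\,\chi_\tau\kappa_c^2}{|v_j+o_p(1)|^{2\tau}}.$$
This proves the second claim.

For fixed $v\ge0$, the binomial count $n(v)=\#\{j\in I_c:|v_j|\ge v\}$ has mean $T\exp\{\ell(1-v^2+o(1))\}$. Fix $k>0$ and let $B=\chi_\tau\kappa_c^2/k^2$. Differentiation gives
$$\min_{v>0}\,(v^2+Bv^{-2\tau})=(\kappa_c/k)^{2/(1+\tau)}.$$

If $k>\kappa_c$, the minimum is below one. At the minimizer, $n(v)$ exceeds half its mean with probability tending to one. The corresponding terms alone make the left side of (5) larger than $T$.

If $k<\kappa_c$, the minimum exceeds one. With probability tending to one, the left side of (5) is at most
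$$\sum_{0\le i\le K/\varepsilon}n(i\varepsilon)\exp\{-\ell B((i+2)\varepsilon)^{-2\tau}\}.$$
For small fixed $\varepsilon$ this has mean $o(T)$. The left side of (5) is continuous and increasing in $k$, so $\kappa_{cT}$ exists with probability tending to one and converges to $\kappa_c$. ∎

**Conditioning.** Let $L_c=\Gamma_c^{1/2}$. The gap after the pilot sample allows us to write $Z_c=L_cG_c$, where the $G_c$ are independent standard Gaussian matrices, independent of $\mathcal H$.

The first-order conditions of (6) are
$$0<\langle g_cf/p^2\rangle\le\kappa_c^2,\qquad\text{with equality on the right if }\nu_c>0.$$
Let $\Pi$ project onto the orthogonal complement of the columns of $S$. Put $r^*=\varsigma\,\Pi\Sigma^{-1}U$, where $\varsigma\le1$ is the largest number for which $\|L_cr^*\|\le\kappa_{cT}\sqrt T$ for all $c$. By (A.1), (A.2) and Proposition 1, $\varsigma\to_p1$ and $\|r^*-\Sigma^{-1}U\|=o_p(\sqrt T)$.

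For $j\in I_c$ let $b_j=\lambda_j/(\kappa_{cT}\sqrt T)$, and let $b_*=\min_{j>q}b_j$. Write $\|\beta_c\|_b=\sum_{j\in I_c}b_j|\beta_j|$. By (5), $\sum_{j\in I_c}e^{-b_j^2/2}=T$.

There are events $\Omega_T\in\mathcal H$, with $P(\Omega_T)\to1$, on which
$$\begin{gathered}
S'r^*=0,\quad \|U-\Sigma r^*\|=o(\sqrt T),\quad \|U\|+\|Y\|\le K\sqrt T,\quad \mathrm{tr}\,\Gamma_c=T+o(T),\\
\sqrt T/K\le\|L_cr^*\|\le\kappa_{cT}\sqrt T\le K\sqrt T,\quad \nu_c\big(\kappa_{cT}\sqrt T-\|L_cr^*\|\big)=o(\sqrt T),\\
1/b_*=o(1),\quad \max_{j\le q}\lambda_j=o(\sqrt T).
\end{gathered}\tag{A.3}$$
Until the end of the proof of Proposition 2, we condition on $\mathcal H$ and work on $\Omega_T$. All $o(\cdot)$ terms are bounded by deterministic sequences, uniformly on $\Omega_T$. An event is *overwhelming* if its complement has conditional probability at most $KT^{-2}$.

**Lemma 1.** Let $\zeta\in\mathbb R^{I_c}$ be standard Gaussian, and let $\Xi(\zeta)^2=\sum_j(|\zeta_j|-b_j)_+^2$. Then $|\zeta'\beta_c|\le\|\beta_c\|_b+\Xi(\zeta)\|\beta_c\|$ for all $\beta_c$. Moreover $E\,\Xi^2=o(T)$, and $\Xi=o(\sqrt T)$ on an overwhelming event.

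*Proof.* The first claim follows from the Cauchy–Schwarz inequality. The second follows from $E(|\zeta_j|-b_j)_+^2\le2b_j^{-3}e^{-b_j^2/2}$. The third follows by Gaussian concentration, since $\Xi$ is 1-Lipschitz. ∎

We use the comparison inequality of Gordon (1985), in the form for sums given by Akhtiamov et al. (2024). Let $x$ and $w$ range over compact sets. Let the vectors $a_c(x)$, $a_c^*(w)$ and the scalar $\Upsilon(x,w)$ be continuous. For independent standard Gaussian arrays $G_c,\psi_c,\zeta_c$ of matching sizes, and any real $k$,
$$P\Big(\min_x\max_w\Big\{\Upsilon+\sum_ca_c'G_ca_c^*\Big\}<k\Big)\le2^C\,P\Big(\min_x\max_w\Big\{\Upsilon+\sum_c\big(\|a_c^*\|\psi_c'a_c+\|a_c\|\zeta_c'a_c^*\big)\Big\}<k\Big). \tag{A.4}$$
Convexity is not needed. To check Gordon's conditions, add $\sum_c\gamma_c\|a_c\|\|a_c^*\|$ to the first process, with independent standard normal $\gamma_c$. The covariances of the two processes at two index points then differ by
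$$\sum_c(\|a_c\|\|\tilde a_c\|-a_c'\tilde a_c)(\|a_c^*\|\|\tilde a_c^*\|-a_c^{*\prime}\tilde a_c^*),$$
which is nonnegative and vanishes when $x=\tilde x$. Restricting to the event that all $\gamma_c\le0$ produces the factor $2^C$.

**Lemma 2.** Define $\hat\nu_c=r^{*\prime}Z_c\hat\beta_c/(r^{*\prime}\Gamma_c\hat r)$. There are constants $\delta=\delta_T\to0$, with $\delta\ge T^{-1/8}$, and an overwhelming event $\mathcal E_T\subset\Omega_T$ on which:

1. $Q(\theta)\ge\min Q+\tfrac12\delta T(\|\beta\|-K\delta)$ for all $\theta$. In particular, $\|\hat\beta\|\le K\delta$.
2. $\|\hat r-r^*\|=o(\sqrt T)$, $\|\hat\beta_c\|_b\le K\sqrt T$, and $-o(1)\le\hat\nu_c\le K$.

*Proof.* Let $D(r)=U'r-\frac12\|r\|^2$. By (A.3),
$$D(r^*)=\tfrac12\|r^*\|^2+\sum_c\nu_c\|L_cr^*\|^2+o(T).$$

*Upper bound.* Let $\mathcal B=\{\beta_c:\|\beta_c\|_b\le1,\ \|\beta_c\|\le(b_*\sqrt T)^{-1}\}$. For large $b_j$ we have $P(|\zeta_j|\ge b_j-1)\ge2e^{-b_j^2/2}$. By Chernoff's bound, on an overwhelming event at least $T$ indices satisfy $|\zeta_j|\ge b_j-1$. Set $\beta_j=\mathrm{sgn}(\zeta_j)/(Tb_j)$ on $T$ of them, and $\beta_j=0$ elsewhere. This gives $\beta_c\in\mathcal B$ with $\zeta'\beta_c\ge1-1/b_*$.

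Also $\|\psi\|\le2\sqrt T$ on an overwhelming event. So (A.4) shows that, on an overwhelming event,
$$\min_{\|x\|=1}\max_{\beta_c\in\mathcal B}x'G_c\beta_c\ge1-3/b_*.$$
The convex set $G_c\mathcal B$ then contains the centered ball of that radius. Hence there is $\beta_c$ with
$$G_c\beta_c=\nu_cL_cr^*,\qquad \|\beta_c\|_b\le(1+o(1))\nu_c\|L_cr^*\|.$$
At $\theta=(\theta_0(1)',\beta')'$ the residual is $r^*+(U-\Sigma r^*)$. By (A.3),
$$\min Q\le D(r^*)+o(T). \tag{A.5}$$

*Lower bound.* Let $\psi_c\in\mathbb R^T$ and $\zeta_c\in\mathbb R^{I_c}$ be as in (A.4), and let $v=\Pi\sum_cL_c\psi_c$. Lemma 1 and the concentration of Gaussian linear and quadratic forms give an overwhelming event on which:

* $\|v\|\le K\sqrt T$ and $\psi_c'L_cv=T+o(T)$;
* $v'U$, $v'r^*$, $v'\Gamma_cr^*$, $\psi_c'L_cr^*$ and $\sqrt T\,\Xi(\zeta_c)$ are all $o(T)$.

Choose $\delta\ge T^{-1/8}$ tending to zero so slowly that these $o(T)$ terms, and the one in (A.5), are at most $\delta^2T$ in absolute value.

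Put $r^\circ=(1-K_1\delta^2)r^*+\delta v$. For a large constant $K_1$,
$$\|L_cr^\circ\|^2\le(1-K_1\delta^2)\kappa_{cT}^2T+K\delta^2T\le\kappa_{cT}^2T.$$
Expanding $D(r^\circ)$ then shows that, for a large constant $K_2$, the vector $r^\circ$ belongs to the compact $\mathcal H$-measurable set
$$\mathcal R=\{r:\ S'r=0,\ \ \|L_cr\|\le\kappa_{cT}\sqrt T\text{ for all }c,\ \ D(r)\ge D(r^*)-K_2\delta^2T\}.$$
Define
$$\Psi=\min_{\|\beta\|=1}\max_{r\in\mathcal R}\sum_c\big\{\kappa_{cT}\sqrt T\|\beta_c\|_b-r'L_cG_c\beta_c\big\}.$$
Evaluate its counterpart in (A.4) at $r=r^\circ$. By Lemma 1, for every unit vector $\beta$ the value is at least
$$\sum_c\|\beta_c\|\{\psi_c'L_cr^\circ-K\sqrt T\,\Xi(\zeta_c)\}\ge\delta T-K\delta^2T.$$
Thus $\Psi\ge\delta T/2$ on an overwhelming event.

For $r\in\mathcal R$ we have $\frac12\|Y-X\theta\|^2\ge D(r)-r'Z\beta$. By homogeneity,
$$Q(\theta)\ge D(r^*)-K_2\delta^2T+\Psi\|\beta\|.$$
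Together with (A.5), this proves part 1.

*Part 2.* Expanding the square around $r^*$ gives
$$Q(\hat\theta)\ge D(r^*)+\tfrac12\|\hat r-r^*\|^2+\sum_c\big\{\kappa_{cT}\sqrt T\|\hat\beta_c\|_b-r^{*\prime}Z_c\hat\beta_c\big\}.$$
Apply Lemma 1 to $G_c'L_cr^*/\|L_cr^*\|$. On an overwhelming event each term in braces is at least $-o(T)$. By (A.5), these terms and $\|\hat r-r^*\|^2$ are therefore all $o(T)$.

Since $Q(\hat\theta)\le Q(0)\le KT$, we have $\|\hat\beta_c\|_b\le K\sqrt T$. The numerator of $\hat\nu_c$ thus lies in $[-o(T),KT]$. Its denominator is $\|L_cr^*\|^2+o(T)\ge T/K$. ∎

**Proof of Proposition 2.** We delete one Gaussian row, as in leave-one-out analysis (El Karoui et al. 2013). The deleted direction moves in a plane, an idea borrowed from the Maurey–Pisier argument (Pisier 1986).

Fix $c$ and omit it from $L$, $G$ and $\hat\nu$. Let $\xi=L\hat r$ and $e=Lr^*/\|Lr^*\|$. Then $\Delta_c=L(G\hat\beta_c-\hat\nu\xi)$, and $e'(G\hat\beta_c-\hat\nu\xi)=0$ by the definition of $\hat\nu$. It suffices to show that, uniformly over unit vectors $a\perp e$,
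$$H=a'(G\hat\beta_c-\hat\nu\xi)\quad\text{satisfies}\quad E|H|1_{\mathcal E_T}=o(1).$$

On $\mathcal E_T$, Lemmas 1 and 2 give
$$\sqrt T/K\le e'\xi\le\|\xi\|\le K\sqrt T,\qquad |H|\le K\sqrt T+\Xi(G'a).$$
The event $\mathcal A=\mathcal E_T\cap\{\Xi(G'a)\le\sqrt T\}$ is overwhelming. By the Cauchy–Schwarz inequality, $E|H|1_{\mathcal E_T\setminus\mathcal A}=o(1)$. It remains to bound the finite number $\bar H=E|H|1_{\mathcal A}$.

*Step 1: deleting a direction.* For $\vartheta\in\mathbb R$, let $a_\vartheta=a-\vartheta e$ and $n_\vartheta=1+\vartheta^2$. Replace $G$ by $G-a_\vartheta a_\vartheta'G/n_\vartheta$, leaving $Y$, the other columns and the penalties unchanged. Denote the resulting design, objective, minimum-norm minimizer and residual by $X_\vartheta$, $Q_\vartheta$, $\theta_\vartheta$ and $r_\vartheta$. Let $\beta_\vartheta$ be the irrelevant part of $\theta_\vartheta$. These objects are jointly measurable in $\vartheta$ and the data. Define
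$$\hat d=a_\vartheta'L\hat r,\qquad d=a_\vartheta'Lr_\vartheta,\qquad \hat N=a_\vartheta'G\hat\beta_c,\qquad N=a_\vartheta'G\beta_{\vartheta,c}.$$
Then $\hat d=a'\xi-\vartheta e'\xi$ and $\hat N=H+\hat\nu\hat d$.

For fixed $\vartheta$, the row $a_\vartheta'G$ is independent of $X_\vartheta$. Given $X_\vartheta$, therefore, $d$ and $\beta_\vartheta$ are fixed, and $N$ is centered normal with variance at most $n_\vartheta\|\beta_\vartheta\|^2$.

The vectors $X'\hat r$ and $X_\vartheta'r_\vartheta$ are subgradients of the penalty at $\hat\theta$ and $\theta_\vartheta$. Hence $(X'\hat r-X_\vartheta'r_\vartheta)'(\hat\theta-\theta_\vartheta)\ge0$. Substitute
$$X(\hat\theta-\theta_\vartheta)=r_\vartheta-\hat r-La_\vartheta N/n_\vartheta,\qquad X_\vartheta(\hat\theta-\theta_\vartheta)=r_\vartheta-\hat r-La_\vartheta\hat N/n_\vartheta.$$
This gives $n_\vartheta\|r_\vartheta-\hat r\|^2\le d\hat N-\hat dN$. With $\mu=1/\sup g_c$, it follows that
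$$\mu(d-\hat d)^2\le d\hat N-\hat dN. \tag{A.6}$$

*Step 2: $|H|$ is bounded by the length of an exceptional set.* Work on $\mathcal A$, where $-\mu/2\le\hat\nu\le K$, and suppose that $H\ne0$. Let
$$\Theta=\Big\{\vartheta:\ \frac1{2\mu+\hat\nu}\le-\frac{\hat d}{H}\le\frac1{\mu+\hat\nu}\Big\}.$$
This interval has length at least $|H|/(K\sqrt T)$. It lies in a fixed bounded interval $\mathcal I$, because $|H|\le K\sqrt T$.

Take $\vartheta\in\Theta$ and $H>0$. The case $H<0$ follows by changing the signs of all four scalars. We have $\hat d<0$ and $\mu|\hat d|\le\hat N\le2\mu|\hat d|$. With $x=d-\hat d$, (A.6) reads
$$\mu x^2-x\hat N\le|\hat d|(N-\hat N).$$
The left side is at least $-\hat N^2/(4\mu)\ge-|\hat d|\hat N/2$. Hence $N\ge\hat N/2$. The same inequality then gives $|x|\le KN$. So there is a constant $K_0$ such that, on $\Theta$,
$$|\hat d|+|\hat N|+|d|\le K_0|N|. \tag{A.7}$$

Expanding the squared residuals gives
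$$Q(\theta_\vartheta)\le Q_\vartheta(\theta_\vartheta)+|dN|+KN^2,\qquad Q_\vartheta(\hat\theta)\le Q(\hat\theta)+|\hat d\hat N|+K\hat N^2.$$
Since $Q_\vartheta(\theta_\vartheta)\le Q_\vartheta(\hat\theta)$, (A.7) yields $Q(\theta_\vartheta)\le\min Q+KN^2$.

Also $\|\beta_\vartheta\|\le Q_\vartheta(0)/\min_{j>q}\lambda_j\le\sqrt T$. If $N^2\le T^{1/4}\|\beta_\vartheta\|^2$, then $N^2\le T^{3/4}\|\beta_\vartheta\|$. In that case part 1 of Lemma 2 and $\delta\ge T^{-1/8}$ imply $\|\beta_\vartheta\|\le\bar\delta$, where $\bar\delta$ is a fixed multiple of $\delta$.

For each fixed $\vartheta\in\mathcal I$, the event $N^2>T^{1/4}\|\beta_\vartheta\|^2$ has probability at most $2\exp(-T^{1/4}/K)$. Taking the expected length of $\Theta$, we obtain
$$\bar H\le K\sqrt T\int_{\mathcal I}P\big(|d|\le K_0|N|,\ \|\beta_\vartheta\|\le\bar\delta\big)\,d\vartheta+o(1). \tag{A.8}$$

*Step 3: the exceptional set is short.* Put
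$$\bar d=\max(\bar\delta,|d|),\qquad w_\vartheta=1\{\|\beta_\vartheta\|\le\bar\delta\}\,\bar\delta^2/\bar d^{\,2}.$$
Both are functions of $X_\vartheta$. By Chebyshev's inequality given $X_\vartheta$, the probability in (A.8) is at most $KEw_\vartheta$.

For a large constant $K_3$, the same inequality gives $P(|N|\le K_3\bar\delta\,|X_\vartheta)\ge\frac12$ whenever $w_\vartheta>0$. Hence $Ew_\vartheta\le2E[w_\vartheta1\{|N|\le K_3\bar\delta\}]$. Since $\mathcal A$ is overwhelming and $w_\vartheta\le1$,
$$\bar H\le K\,E\Big[1_{\mathcal A}\sqrt T\int_{\mathcal I}w_\vartheta1\{|N|\le K_3\bar\delta\}\,d\vartheta\Big]+o(1).$$

On $\mathcal A\cap\{|N|\le K_3\bar\delta\}$, (A.6) and $\hat N=H+\hat\nu\hat d$ give $\mu(d-\hat d)^2\le\bar d|H|+K\bar d|\hat d|$. Therefore
$$\hat d^2\le K(\bar d^{\,2}+\bar d|H|)\le K(\bar d/\bar\delta)^2(\bar\delta^2+\bar\delta|H|),$$
and so
$$w_\vartheta\le\min\{1,\ K(\bar\delta^2+\bar\delta|H|)/\hat d^2\}.$$
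The map $\vartheta\mapsto\hat d$ is affine, with slope at least $\sqrt T/K$ in absolute value. Integrating, and then applying Jensen's inequality, gives
$$\bar H\le K(\bar\delta^2+\bar\delta\bar H)^{1/2}+o(1).$$
Thus $\bar H=o(1)$. None of the bounds depends on $a$. ∎

**Proof of Theorem 1.** Lemma 2 gives $\|\hat\beta\|\to_p0$. Let $\hat\alpha=\hat\theta(1)-\theta_0(1)$, $\hat\Sigma=\Gamma(p_{\hat\nu})$ and $\Delta=\sum_c\Delta_c$. By definition,
$$U-S\hat\alpha=\hat\Sigma\hat r+\Delta. \tag{A.9}$$

We first identify $\hat\Sigma$. Put $R=S\hat\alpha+\sum_c(\hat\nu_c-\nu_c)\Gamma_cr^*$. By (A.3), (A.9) and Lemma 2, $\|R+\Delta\|=o_p(\sqrt T)$. The vector $R$ lies in an $\mathcal H$-measurable subspace of dimension at most $q+C$. By Proposition 2, the projection of $\Delta$ on this subspace is $o_p(1)$. Hence $\|R\|=o_p(\sqrt T)$.

By (A.1) and (A.2), the Gram matrix of $(S,\Gamma_1r^*,\dots,\Gamma_Cr^*)$, divided by $T$, has a block-diagonal limit. Its blocks are $Es_ts_t'$ and $(\langle g_cg_{c'}f/p^2\rangle)_{c,c'}$. Since $\hat\nu$ is bounded on $\mathcal E_T$, it follows that
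$$\hat\alpha\to_p0,\qquad \langle(p_{\hat\nu}-p)^2f/p^2\rangle\to_p0.$$
The span of the $g_c$ is finite dimensional. We can therefore write $p_{\hat\nu}-p=\sum_c\varepsilon_cg_c$ almost everywhere, with $\varepsilon_c\to_p0$. Thus $\hat\Sigma=\Sigma+\sum_c\varepsilon_c\Gamma_c$.

Choose constants $\bar\varepsilon_T\to0$ such that $P(\max_c|\varepsilon_c|\le\bar\varepsilon_T)\to1$. On this event,
$$\hat\Sigma^{-1}=\sum_{n\ge0}\sum_{c_1,\dots,c_n}(-1)^n\varepsilon_{c_1}\cdots\varepsilon_{c_n}W_{c_1\dots c_n},\qquad W_{c_1\dots c_n}=\Sigma^{-1}\Gamma_{c_1}\Sigma^{-1}\cdots\Gamma_{c_n}\Sigma^{-1}. \tag{A.10}$$
Each of the $C^n$ matrices $W$ of order $n$ is $\mathcal H$-measurable and has norm at most $K^n$. By (A.2) and Proposition 2,
$$E\|S'WU\|\le K^{n+1}\sqrt T,\qquad E\|S'W\Delta\|1_{\mathcal E_T}\le K^{n+1}\epsilon_T\sqrt T.$$
Bound the coefficients in (A.10) by $\bar\varepsilon_T^{\,n}$ and sum the geometric series. This gives
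$$S'\hat\Sigma^{-1}U=S'\Sigma^{-1}U+o_p(\sqrt T),\qquad S'\hat\Sigma^{-1}\Delta=o_p(\sqrt T).$$

The optimality conditions for (2) give $\|S'\hat r\|_\infty\le\max_{j\le q}\lambda_j=o_p(\sqrt T)$. Multiplying (A.9) by $S'\hat\Sigma^{-1}$, we obtain
$$S'\hat\Sigma^{-1}S\,\hat\alpha=S'\Sigma^{-1}U+o_p(\sqrt T).$$
Both $S'\hat\Sigma^{-1}S/T$ and $S'\Sigma^{-1}S/T$ converge to the positive definite matrix $\langle F/p\rangle$, and $S'\Sigma^{-1}U=O_p(\sqrt T)$. The expansion follows.

Finally, $Z\hat\beta=U-S\hat\alpha-\hat r$ is within $o_p(\sqrt T)$ of $(I-\Sigma^{-1})U$, so (A.1) gives the limit of $T^{-1}\|Z\hat\beta\|^2$. Under (H), $s_tu_t/p(\eta_t)$ is a stationary ergodic martingale difference with variance $\langle Ff/p^2\rangle$. The martingale central limit theorem gives the normal limit. ∎

**Proof of Theorem 2.** Here constants depend only on $f$, $\kappa$ and $\tau$. Let $p_\infty=f^{(1+\tau)/2}/\kappa\ge1$ and $f_c=\langle g_cf\rangle$. For $\phi\ge1$ define
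$$\tilde{\mathcal J}(\phi)=\langle f/\phi+\kappa^2f^{-\tau}(\phi-1)\rangle.$$
Direct calculation gives
$$\tilde{\mathcal J}(\phi)-\tilde{\mathcal J}(p_\infty)=\kappa^2\langle f^{-\tau}(\phi-p_\infty)^2/\phi\rangle. \tag{A.11}$$

Power functions are Lipschitz on $[\inf f,\sup f]$. Hence $|f_c^{-\tau}-\langle g_cf^{-\tau}\rangle|\le K\varrho$, and for all $\nu'\ge0$,
$$|\mathcal J(\nu')-\tilde{\mathcal J}(p_{\nu'})|\le K\varrho\sum_c\nu_c'.$$
The minimizer satisfies $\sum_c\nu_c\le K$, because $\mathcal J(\nu)\le\mathcal J(0)$.

Let $\pi_c$ be convex weights with $\sum_c\pi_cg_c=1$. Take $\nu_c'=\pi_c(f_c^{(1+\tau)/2}/\kappa-1)\ge0$. Then $\sum_c\nu'_c\le K$ and
$$\langle|p_{\nu'}-p_\infty|\rangle\le\kappa^{-1}\sum_c\pi_c\big\langle g_c\,|f_c^{(1+\tau)/2}-f^{(1+\tau)/2}|\big\rangle\le K\varrho.$$
So $\mathcal J(\nu)\le\mathcal J(\nu')$ implies $\tilde{\mathcal J}(p)\le\tilde{\mathcal J}(p_\infty)+K\varrho$. By (A.11), $\langle p\rangle\le K$ and the Cauchy–Schwarz inequality, $\langle|p-p_\infty|\rangle\le K\sqrt\varrho$. Both functions are at least one, so
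$$\langle|1/p-1/p_\infty|\rangle+\langle|\log p-\log p_\infty|\rangle\le K\sqrt\varrho. \tag{A.12}$$

Let $W=\Gamma(p)^{-1}-\Gamma(p_\infty)^{-1}$ and $\phi=1/p-1/p_\infty$. Since $|\phi|\le1$ and $\mathrm{tr}F$ is integrable, (A.12) gives $\langle|\phi|\,\mathrm{tr}F\rangle\to0$ as $\varrho\to0$, uniformly over balanced pools. By (A.1) and (A.2), the limit of $S'WS/T$ and the upper limit of $E\|S'WU\|^2/T$ also tend to zero.

The matrix $S'\Gamma(p_\infty)^{-1}S/T$ has a positive definite limit, and $S'\Gamma(p_\infty)^{-1}U=O_p(\sqrt T)$. Neither depends on the pool. The stated bound thus holds for $\hat\theta_{gls}(p)$ with $\varepsilon/2$ in place of $\varepsilon$, and Theorem 1 transfers it to $\hat\theta(1)$. The last claim follows from (3). ∎

**Proof of Corollary 1.** Let $P_c=P(\eta_t\in B_c)$, and let $p_c$ and $f_c$ be the values of $p_\nu$ and $\bar f$ on $B_c$. Then (6) equals
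$$\sum_cP_c\{f_c/p_c+\kappa^2(p_c-1)/f_c\},$$
which is minimized at $p_c=f_c/\kappa\ge1$. Theorem 1 gives the limit law.

Along generating partitions, $\bar f\to f$ almost surely by martingale convergence. Since $\bar f\ge\inf f$ and $\langle f\,\mathrm{tr}F\rangle<\infty$, dominated convergence gives $V(\bar f)\to V(f)$. ∎

**Proof of Theorem 3.** For $j\in I_c$, let $\gamma_c\in\mathbb R^T$ be the covariance of the column $X_j$ with $x_{j,T+1}$. Then $x_{j,T+1}$ equals $\gamma_c'\Gamma_c^{-1}X_j$ plus an innovation. The innovations have variance at most one, and they are independent of each other and of $\hat\beta$. Also $\|\Gamma_c^{-1}\gamma_c\|\le K$, because $\inf g_c>0$. Since $\|\hat\beta\|\to_p0$, Proposition 2 gives
$$\hat\beta'z_{T+1}=\sum_c\hat\nu_c\gamma_c'\hat r+o_p(1)=\sum_c(\nu_c+\varepsilon_c)\gamma_c'\hat r+o_p(1).$$

By (A.9), $\hat r=\hat\Sigma^{-1}(U-S\hat\alpha-\Delta)$. Boundedness of $f$ and $F$ gives $E|v'U|+E\|v'S\|\le K\|v\|$ for nonrandom $v$. Summing (A.10) as before, and using $\hat\alpha\to_p0$, yields $\gamma_c'\hat r=\gamma_c'\Sigma^{-1}U+o_p(1)$. With $\gamma=\sum_c\nu_c\gamma_c$, it follows that
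$$y_{T+1}-\hat\theta'x_{T+1}=u_{T+1}-\gamma'\Sigma^{-1}U+o_p(1).$$

The vector $\Sigma^{-1}\gamma$ contains the coefficients of the best linear predictor from $T$ past values of a process with spectral density $p$. Since $p$ is bounded above and away from zero, these coefficients, indexed by lag, converge in $\ell_2$ to those of the infinite-past predictor. Its error filter has squared gain $\exp\langle\log p\rangle/p$ (Brockwell and Davis 1991, Sections 5.7–5.8).

Let $e_t$ be that filter applied to $u_t$. Since $f$ is bounded, the forecast error is $e_{T+1}+o_p(1)$, and
$$Ee_t^2=\exp\langle\log p\rangle\,\langle f/p\rangle.$$
Jensen's inequality gives the lower bound. At $p_\infty=f/\kappa$ the right side equals $\exp\langle\log f\rangle$, so (A.12) gives the upper bound. ∎
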